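# ROBUST REGRESSION: LONG RUNS AND LONG CYCLES OF HUBER'S PARTITION PROCEDURE UNDER RANDOM ERRORS

Claude

*Autonomous unpublished manuscript*

*Huber's partition procedure for computing M-estimates of regression is studied in its original form, without step control and started at least squares. The errors are i.i.d., have a bounded continuous density and three moments, and are centered so that the M-estimate is consistent. If their mean is zero, the scale is known, and the largest leverage is o(1/p), the procedure stops after o(log n) steps with high probability. If their mean is not zero, there are designs without a constant term, with small leverages and n polynomial in p, on which it stops only after exponentially many steps in p, again with high probability. On other such designs it enters an exponentially long cycle. For efficiently computable error laws with nonzero mean, it is PSPACE-hard to tell from the design whether it will stop. The lower bounds also hold when the scale is estimated, starting from its true value.*

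**1. Introduction.** Let $n$ observations depend on $p$ unknown parameters through

$$X_i=v_i\cdot\theta^0+U_i, \tag{1.1}$$

where the rows $v_i$ of the design matrix $C$ are known. Put $\psi(x)=\max(-c,\min(c,x))$. Huber (1973) estimates $\theta^0$, together with a scale $\sigma$, from

$$\sum\psi\Big(\frac{X_i-v_i\cdot\theta}{\sigma}\Big)v_i=0,\qquad \sum\psi\Big(\frac{X_i-v_i\cdot\theta}{\sigma}\Big)^2=(n-p)\beta . \tag{1.2}$$

His Section 8 contains the following method of solution, which we call the *partition procedure*. Trial values $(\theta,\sigma)$ divide the observations into classes $I_-,I_0,I_+$, according as the residual lies below, in, or above $[-c\sigma,c\sigma]$. With these classes frozen, the next values $(\theta',\sigma')$ solve

$$\sum\nolimits_0(X_i-v_i\cdot\theta')v_i+c\sigma'R=0,\qquad R=\sum\nolimits_+v_i-\sum\nolimits_-v_i, \tag{1.3}$$

$$\sum\nolimits_0(X_i-v_i\cdot\theta')^2=\big[(n-p)\beta-c^2(|I_+|+|I_-|)\big]\sigma'^2 . \tag{1.4}$$

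With $W=\sum_0v_iv_i^T$ and $\tau=W^{-1}\sum_0X_iv_i$, this gives

$$\sigma'^2=\frac{\sum_0(X_i-v_i\cdot\tau)^2}{(n-p)\beta-c^2(R^TW^{-1}R+|I_+|+|I_-|)} . \tag{1.5}$$

The procedure stops when a step leaves the partition unchanged. For *known scale* one keeps $\sigma=1$ and omits (1.4).

Huber observed that the procedure must stop or become periodic. He usually needed three to five steps. The failures he reports are a singular $W$ and a negative denominator in (1.5), mainly for $p/n$ above 0.1. Let $\varepsilon$ be the largest diagonal element of $C(C^TC)^{-1}C^T$. One may hope that the procedure is provably fast in the setting of his asymptotic theory, where the errors are random and $\varepsilon p^2\to0$. We shall see that this depends on the single number $EU$.

The following conditions are in force throughout.

(i) *The error law.* The $U_i$ are independent with distribution function $F$. They have a bounded continuous density, and

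$$E|U|^3<\infty,\qquad m_0:=P(|U|\le c)>0,\qquad E\psi(U)=0 .$$

If the scale is estimated, we also assume $E\psi(U)^2=\beta$. The two equations only fix the origin and the unit of measurement.

(ii) *The start.* The value $\theta^{(0)}$ is the least squares estimate, and $\sigma^{(0)}=1$. By equivariance we take $\theta^0=0$.

Section 2 shows that if $EU=0$, the scale is known and $\varepsilon p\to0$, then $o(\log n)$ steps suffice with probability tending to 1.

Our main result, Theorem 5.3, concerns an arbitrary law with $EU\ne0$. By choosing the design alone, one can make the procedure imitate any prescribed network of threshold gates, and stop if and only if the network halts. Consequently there are designs with $n$ polynomial in $p$ and $\varepsilon p^2\to0$ on which, with probability tending to 1, the procedure solves (1.2) only after at least $2^{(p-5)/6}$ steps. On other such designs it enters a cycle at least that long. Neither of Huber's two failures occurs: the denominator stays positive, and $W$ stays within a constant factor of $C^TC$. An admissible error law for known scale is the shifted $\chi^2_4$ law of his Monte Carlo study, for which $EU\approx0.19$.

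That the procedure can fail to converge has long been known. Convergent modifications and other finite algorithms are due to Dutter (1977), Clark and Osborne (1986), Madsen and Nielsen (1990), and Chen and Pınar (1998). For known scale, the procedure is an undamped semismooth Newton method. Ben Gharbia and Gilbert (2012) and Curtis, Han and Robinson (2015) construct cycles of such methods, and Papadopoulos and Hintermüller (2026) study the growth of their iteration counts under mesh refinement. For policy iteration, a Newton method for nonsymmetric systems, Fearnley (2010) proved an exponential lower bound. Christ and Yannakakis (2023) obtained lower bounds for it that survive small perturbations of the data.

The idea of making an algorithm carry out an arbitrary computation is borrowed from Fearnley and Savani (2015) and Chatziafratis, Roughgarden and Wang (2019). In the lower bounds cited, all the data are chosen by an adversary, at least up to a small perturbation. Here the observations are drawn from the correctly specified model (1.1), with a fixed error law. I know of no published superpolynomial lower bound for the partition procedure, even with observations chosen by hand.

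Three limitations should be stated. The lower bounds do not apply to versions with a line search. The designs have no constant term; this is how a small mean $EU$ is turned into a large bias of the starting value, much as in Huber's example (5.8). Finally, the polynomial bounding $n$ has high degree, so nothing is claimed about problems of everyday size.

**2. The case of a consistent start.** The argument for this case is a quantitative form of the usual one for one-step estimates; see Huber (1973, Section 3) and Bickel (1975).

PROPOSITION 2.1. *Let $EU=0$, let the scale be known, and let $\varepsilon p\to0$. With probability tending to 1, the procedure stops after at most $2+16\log n/\log(1/(\varepsilon p))$ steps.*

PROOF. Choose coordinates with $C^TC=I$, so that $|v_i|^2\le\varepsilon$. Put $h=(\varepsilon p)^{1/4}$ and $S(\theta)=-\sum\psi(U_i-v_i\cdot\theta)v_i$. On the ball $B=\{|\theta|\le\sqrt p/h\}$, all fitted values are at most $h$ in modulus. Hence $W(\theta)$ lies between the two matrices

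$$W_\pm=\sum 1(|U_i|\le c\pm h)\,v_iv_i^T .$$

We have $EW_\pm=(m_0+O(h))I$ and $E\|W_\pm-EW_\pm\|^2\le\sum|v_i|^4\le h^4$. Moreover, $E|\theta^{(0)}|^2$ and $E|S(0)|^2$ are $O(p)$. So for a suitable constant $a$, the event

$$\mathcal G:\qquad \sup_B\|W(\theta)-m_0I\|\le ah,\qquad |\theta^{(0)}|,\ |S(0)|\le\sqrt{p/h}$$

has probability tending to 1.

On $\mathcal G$, the function $S$ is the gradient of a function which is strongly convex on $B$ with modulus $m_0/2$. It therefore has a zero $\hat\theta=O(\sqrt{p/h})$. A step is $\theta'=\theta-W^{-1}S(\theta)$, so

$$\theta'-\hat\theta=W^{-1}(W-\bar W)(\theta-\hat\theta),$$

where $\bar W$ is the average of $W$ over the segment from $\hat\theta$ to $\theta$. The distance to $\hat\theta$ thus shrinks by a factor $O(h)\le h^{1/2}$ at each step, and the iterates remain in $B$. After $r$ steps, every residual is within $h^{r/2}$ of its value at $\hat\theta$.

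Now fix all errors except $U_i$, and let $u,\tilde u$ be two values of $U_i$ for which $\mathcal G$ holds. By strong convexity, the corresponding zeros differ by at most $2\sqrt\varepsilon|u-\tilde u|/m_0$. Their $i$th residuals therefore differ by at least $|u-\tilde u|/2$. Since the density is bounded, the probability that $\mathcal G$ holds and some residual at $\hat\theta$ is within $n^{-2}$ of $\pm c$ is $O(1/n)$. Outside this event, the partition is that of $\hat\theta$ as soon as $h^{r/2}\le n^{-2}$, and the next step is the last. ∎

**3. The step in an infinite sample.** Put

$$m(t)=P(|U-t|\le c),\qquad \ell(t)=-E\psi(U-t)=\int_0^tm(u)\,du,$$

$$k(t)=\ell(t)-tm(t),\qquad H(t,t')=k(t)+m(t)t' .$$

Equivalently,

$$k(t)=-E\,U1(|U-t|\le c)-cP(U>t+c)+cP(U<t-c). \tag{3.1}$$

Suppose each row $v$ is repeated a number of times proportional to a weight $w_v$. If we replace averages by expectations and put $\sigma=\sigma'=1$, then (1.3) becomes

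$$\sum_v w_v\,H(v\cdot\theta,\,v\cdot\theta')\,v=0. \tag{3.2}$$

The function $m$ has a bounded continuous derivative, and $k(t)=\int_0^t(m(u)-m(t))\,du$. Together with the moment condition, this gives

$$|k(t)|\le|t|,\qquad k(t)=O(t^2),\qquad m(t)=O(|t|^{-3}),\qquad k(t)=c\operatorname{sgn}t+O(t^{-2}). \tag{3.3}$$

In particular $k$ is bounded, and $H$ is Lipschitz on bounded sets.

*The symmetric unimodal case.* Here (3.2) cannot have long cycles, whatever the design and the start. This resembles the period-two theorem of Goles and Olivos (1980). It is not used later, but it explains why the construction must exploit asymmetry.

PROPOSITION 3.1. *Let $F$ be symmetric and unimodal. On any periodic orbit of (3.2) along which $\sum w_vm(v\cdot\theta)vv^T$ is nonsingular, one has $\theta'=-\theta$.*

PROOF. The function $m$ is even and nonincreasing in $|t|$. Hence, for the measure $-m'(a)\,da$ on $(0,\infty)$, $m(t)$ is the integral of $1(|t|<a)$ and $H$ is the integral of $H_a$. Here $H_a(t,t')$ equals $t'$ for $|t|<a$, and $a\operatorname{sgn}t$ otherwise.

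Let $V_a(t)=\min(\tfrac12t^2,\tfrac32a^2-a|t|)$. The first entry is the minimum for $|t|<a$, and the second for $|t|\ge a$. Bounding $V_a(t')$ by the entry which is minimal at $t$, we get

$$V_a(t')-V_a(t)\le(t+t')H_a(t,t')-\tfrac12\,1(|t|<a)(t+t')^2 .$$

Integrate in $a$, and sum over the weighted rows and over one period. The left side cancels, and the first term on the right vanishes by (3.2). Hence $\sum w_vm(v\cdot\theta)(v\cdot(\theta+\theta'))^2=0$ at every step. ∎

*The asymmetric case.* From now on $EU\neq0$. Write $\chi(t)=H(t,-t)=\ell(t)-2tm(t)$.

LEMMA 3.2. *There is a rational $t_0>0$ with $\kappa:=\chi(t_0)+\chi(-t_0)\ne0$.*

PROOF. Otherwise, by continuity, $f(t)=\ell(t)+\ell(-t)$ satisfies $f=2tf'$ for all $t>0$. Then $f$ is a multiple of $\sqrt t$, and being bounded, it vanishes. So $m$ is even, which contradicts $\int tm(t)\,dt=2c\,EU\ne0$. ∎

We also need an oscillation which is on the verge of dying out. Put

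$$\bar m(z)=m(z)+m(-z),\qquad \bar k(z)=k(z)-k(-z),\qquad \bar\chi(z)=\bar k(z)-z\bar m(z).$$

LEMMA 3.3. *There are $q_0>0$, $\lambda<1$ and rationals $0<z_0<z_1<z_2$ such that $g_0=\bar k/(q_0+\bar m)$ has the following properties.*

(a) *On $J=[z_0,z_2]$ we have $g_0>0$ and $g_0'>\frac12$. Moreover, $\max_J(g_0(z)-z)=0$ and $g_0(z_2)<z_2$.*

(b) *$|g_0(z)|\le\lambda|z|$ for $|z|\le z_1$.*

PROOF. We have $\bar\chi(z)/z\to-2m_0$ as $z\to0$, and $\bar\chi(z)\to2c$ as $z\to\infty$. So $q_0=\max_{z>0}\bar\chi(z)/z$ is positive and is attained on a compact subset of $(0,\infty)$. For $z>0$,

$$g_0(z)-z=\frac{\bar\chi(z)-q_0z}{q_0+\bar m(z)}\le0,\qquad g_0(z)+z=\frac{\ell(z)-\ell(-z)+q_0z}{q_0+\bar m(z)}>0 .$$

Let $[z_*,z^*]$ be the leftmost component of the set of maximizers. On it, $g_0(z)=z$ and $g_0'=1$. Take $z_0<z_1<z_*$ close to $z_*$, and a non-maximizer $z_2>z^*$ close to $z^*$. This gives (a). Part (b) follows by compactness, since $g_0$ is odd and $g_0(z)=O(z^2)$. ∎

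**4. A design which computes.** A *network* with $N$ gates consists of an initial state $\omega(0)\in\{0,1\}^N$ and a rule

$$\omega_i(r+1)=1\Big(\sum\nolimits_jA_{ij}\omega_j(r)>b_i\Big). \tag{4.1}$$

The $A_{ij}$ are integers with $|A_{ij}|\le2$, and $b_i\in\mathbb Z+\frac12$ with $|b_i|\le2N$. We require that $\omega_1(0)=0$ and that $\omega_1$ stays equal to 1 once it is 1. The *halting time* $T\le\infty$ is the first $r$ with $\omega_1(r)=1$.

In this section the constants in $O(\cdot)$ depend on $F$ and $c$, and at most polynomially on $N$. The rational number $\delta>0$ is the reciprocal of a sufficiently large polynomial in $N$.

The parameter is $\theta=(z,x,y,\xi^+,\xi^-)$ with $\xi^\pm\in\mathbb R^N$, so that $p=2N+3$. The coordinate $z$ will oscillate, and $x$ will follow its sign. The asymmetry of the errors will convert this alternation into a constant $y\approx1$. The registers $\xi^+$ and $\xi^-$ will take turns holding the state of the network.

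We specify the rows by their linear forms $v\cdot\theta$.

| Rows | Linear form | Weight of each |
|---|---|---|
| oscillator | $z$ and $-z$ | $1$ |
| follower | $\delta^{-14}z+\delta x$ | $\delta^{29}$ |
| rectifier | $\pm t_0x-(\operatorname{sgn}\kappa)\delta^3y$ | $\delta^{33}$ |
| gates | (4.2) below | $\delta^{45}$ |

There is one gate row for each $\varphi=\pm1$, $i\le N$, $s=\pm1$ and $l=0,\dots,K$, where $K=\lceil3N/(c\delta)\rceil$. Its form is

$$s\delta^{-3}(\varphi x-y)+\delta^{-1}\Big(\sum\nolimits_jA_{ij}\xi_j^\varphi-b_iy+s\,\xi_i^{-\varphi}\Big)+s\varphi z\,1(i=1)-2cly . \tag{4.2}$$

These rows are arranged to meet the middle class when gate $i$ fires. The sign change of $x$ then gives them large residuals while their class is frozen. The resulting pulls for $s=\pm1$ cancel on the inputs and add on the output.

Call all these the *core rows*. We study the equation

$$Q\theta'+\sum_{\rm core}w_vH(v\cdot\theta,\,v\cdot\theta')\,v=e, \tag{4.3}$$

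where $e$ is a small *defect*. The term $Q\theta'$ will be supplied by further rows in Section 5. The matrix $Q$ is diagonal, with entries

$$Q_z=q,\qquad Q_x=c\delta^{30},\qquad Q_y=|\kappa|\delta^{36},\qquad Q_\xi=4\delta^{41},$$

where

$$q=\max_{z\in J}\frac{\bar\chi(z)+c\delta^{15}-2\delta^{42}}{z}=q_0+O(\delta^{15}).$$

Put

$$g(z)=\frac{\bar k(z)+c\delta^{15}-2\delta^{42}}{q+\bar m(z)} .$$

By the choice of $q$, we have $g(z)\le z$ on $J$, with equality at some $\hat z\in J$. By Lemma 3.3, $g$ is increasing on $J$, and both $\min_Jg$ and $z_2-g(z_2)$ exceed a positive constant.

We say that $\theta$ *represents $\omega$ in phase $\varphi$* if

$$|x-\varphi|\le\delta^{8/3},\quad |y-1|\le\delta^{7/3},\quad |\xi^\varphi-\omega|\le\delta^{1/3},\quad |\xi^{-\varphi}|\le\delta^{1/3}. \tag{4.4}$$

LEMMA 4.1. *Let $\theta$ represent $\omega$ in phase $\varphi$, with $\zeta=\varphi z\in J$. Let $\omega'$ be the successor of $\omega$, and let (4.3) hold with $|e|\le\delta^{43}$. Then $\theta'$ represents $\omega'$ in phase $-\varphi$, and $\zeta'=-\varphi z'$ satisfies*

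$$\zeta'=g(\zeta)+\delta^{42}\,\frac{2-4\omega_1'+O(\delta)}{q+\bar m(\zeta)} . \tag{4.5}$$

PROOF. (i) *The middle class.* Fix a family $(\varphi,i,s)$ of gate rows of the current phase. By (4.4), its forms take the values $t_l=t_*-2cly$ at $\theta$, where

$$t_*=\delta^{-1}\Big(\sum\nolimits_jA_{ij}\omega_j-b_i+O(\delta^{1/3})\Big).$$

The intervals $[t_l-c,t_l+c]$ tile $[t_*-2cKy-c,\ t_*+c]$, apart from gaps or overlaps of total length $O(\delta^{4/3})$. If $\omega_i'=1$, this long interval contains $[-1/(4\delta),1/(4\delta)]$. If $\omega'_i=0$, it lies to the left of $-1/(4\delta)$. The bounded density and the moment condition therefore give

$$\sum\nolimits_l m(t_l)=\omega_i'+O(\delta). \tag{4.6}$$

For a family $(-\varphi,i,s)$ of the other phase, $t_l=-2s\delta^{-3}+O(\delta^{-1})$, so $\sum_lm(t_l)=O(\delta)$. For every family, $\sum_l|k(t_l)|=O(\delta^{-1})$.

(ii) *A first bound on $\theta'$.* Let $D=1+|\theta'|$. By (3.3), the follower has

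$$H=c\varphi+O(\delta^{28}D).$$

Each rectifier row has $H=O(1+|x'|+\delta^3D)$. By (i), each family of gate rows has

$$\sum\nolimits_l|H|=O(\delta^{-3})(1+|x'|+|y'|+\delta^2D).$$

Divide each coordinate of (4.3) by the corresponding entry of $Q$, using $q+\bar m(z)$ for the coordinate $z$. We obtain in turn

$$z',\,x'=O(1+\delta D),\qquad y'=O(1+|x'|+\delta D),\qquad \xi'=O(1+|x'|+|y'|+\delta D).$$

Thus $D=O(1+\delta D)$, and so $D=O(1)$.

(iii) *The coordinates $x$ and $y$.* The gate rows contribute $O(\delta^{39})$ to either equation. The equation for $x$ is

$$c\delta^{30}x'+\delta^{30}(c\varphi+O(\delta^{28}))=O(\delta^{33}),$$

so $x'=-\varphi+O(\delta^3)$. The values of $H$ on the two rectifier rows therefore add up to $\kappa+O(\delta^{8/3})$. The equation for $y$ becomes

$$|\kappa|\delta^{36}y'-\delta^{36}(|\kappa|+O(\delta^{8/3}))=O(\delta^{39}),$$

so $y'=1+O(\delta^{8/3})$.

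(iv) *The registers.* Let $\Sigma_{\varphi,i,s}$ be the sum of $H$ over a family. By (iii), the forms of the current phase take the values $-2s\delta^{-3}+O(\delta^{-1})$ at $\theta'$. Together with (i), this gives

$$\Sigma_{\varphi,i,s}=-2s\delta^{-3}\omega_i'+O(\delta^{-2}),\qquad \Sigma_{-\varphi,i,s}=O(\delta^{-2}). \tag{4.7}$$

The equation for $\xi_i^{-\varphi}$ is

$$4\delta^{41}(\xi_i^{-\varphi})'+\delta^{44}\Big[\sum_ss\,\Sigma_{\varphi,i,s}+\sum_{j,s}A_{ji}\Sigma_{-\varphi,j,s}\Big]=O(\delta^{43}).$$

Hence $(\xi_i^{-\varphi})'=\omega_i'+O(\delta)$. The equation for $\xi_i^\varphi$ is the same with the phases interchanged. There the leading terms of (4.7) cancel in the sum over $s$, so $(\xi_i^\varphi)'=O(\delta)$.

Each error obtained is smaller, by a positive power of $\delta$, than (4.4) allows. So $\theta'$ represents $\omega'$ in phase $-\varphi$.

(v) *The coordinate $z$.* By (ii) and (4.7), its equation is

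$$(q+\bar m(z))z'+\bar k(z)+c\varphi\delta^{15}-4\varphi\delta^{42}\omega_1'=O(\delta^{43}).$$

Since $\bar m$ is even and $\bar k$ is odd, this is (4.5). ∎

LEMMA 4.2. *Let $\theta^{(0)}$ represent $\omega(0)$ in phase $+1$, with $z_2-2\delta\le z^{(0)}\le z_2$. Let successive $\theta^{(r)}$ satisfy (4.3) with defects of length at most $e_0\le\delta^{43}$. Then:*

(a) *$\theta^{(r)}$ represents $\omega(r)$ in phase $(-1)^r$ for every finite $r\le T$;*

(b) *$|\theta^{(r)}|\le\delta^{-21}$ for all $r$;*

(c) *if $T<\infty$, then $\limsup|\theta^{(r)}|=O(\delta^{-41}e_0)$.*

*For a given $r$, statements* (a) *and* (b) *use only the first $r$ steps.*

PROOF. Put $\zeta_r=(-1)^rz^{(r)}$. Since $\hat z\le g(z_2)$, we have $\zeta_0\in[\hat z,z_2]$. If $\zeta_r\in[\hat z,z_2]$ and $r+1<T$, then (4.5) gives

$$\hat z=g(\hat z)\le\zeta_{r+1}\le g(z_2)+O(\delta^{42})\le z_2 .$$

Induction with Lemma 4.1 proves (a), and also (b) when $T=\infty$.

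Let $T<\infty$. For $r+1\ge T$, as long as $\zeta_r\in J$, Lemma 4.1 still applies and gives

$$0<\zeta_{r+1}\le\zeta_r-\delta^{42}/(q+2).$$

So eventually $0<\zeta_r<z_0$, while the other coordinates are $O(1)$. Write $\|\theta\|^2=\theta^TQ\theta$ and $\|v\|_*^2=v^TQ^{-1}v$. The iterate then lies in the ball $\|\theta\|\le\sqrt q\,z_1$.

The follower, the rectifier and the gates contribute $O(\delta)$, $O(\delta^3)$ and $O(\delta)$ respectively to $\sum w_v\|v\|_*^2$. (There are $O(\delta^{-1})$ gate rows, each contributing $O(\delta^2)$.) Since $|H(t,t')|\le|t|+|t'|$, these rows contribute to (4.3) a vector whose $\|\cdot\|_*$ norm is $O(\delta)(\|\theta\|+\|\theta'\|)$.

Without these rows and the defect, the solution of (4.3) would be $(-\bar k(z)/(q+\bar m(z)),0,\dots,0)$. Lemma 3.3(b) therefore yields, in the ball,

$$\|\theta'\|\le\tfrac12(1+\lambda)\|\theta\|+2\|e\|_* .$$

Since $\|e\|_*=O(\delta^{-41/2}e_0)$, the ball is never left, and $\limsup\|\theta^{(r)}\|=O(\delta^{-41/2}e_0)$. As $|\theta|=O(\delta^{-41/2})\|\theta\|$, this proves (b) and (c). ∎

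**5. Finite samples.** We now produce the term $Q\theta'$, the starting value and a stable scale by adding rows. The symbol $O^*(\cdot)$ allows constants which are polynomial in $N$ and $1/\delta$. Let $\eta$ be a sufficiently high fixed power of $\delta$.

The desired start is $\theta^*=(z_2-\delta,\,1,\,1,\,\omega(0),\,0)$. Put

$$G=\frac Q{m_0}+\sum_{\rm core}w_vvv^T,\qquad d=\frac{G\theta^*}{EU}-\sum_{\rm core}w_vv .$$

For each coordinate $j$, add two *light rows* with forms $\pm\eta\theta_j$ and weights

$$\frac{Q_j}{2m_0\eta^2}\pm\frac{d_j}{2\eta}>0 .$$

Add also the zero row, with weight $\eta^{-6}$. Summing over all rows, we have

$$\sum w_vvv^T=G,\qquad \sum w_vv=\frac{G\theta^*}{EU},\qquad \sum w_v|v|=O^*(\eta^{-1}),\qquad \sum_{v\ne0}w_v=O^*(\eta^{-2}). \tag{5.1}$$

The design $C_0$ contains $Mw_v(1+O(\eta^4))$ copies of each row $v$, where $M$ is large. The design $C$ consists of $\nu\ge1$ copies of $C_0$, so that $\varepsilon\le1/\nu$. Let $n_0$ be the number of zero rows in $C$.

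Let $\mathcal E$ be the event that, for each row $v$, the errors on its copies have an empirical distribution function uniformly within $\eta^4$ of $F$ and a mean within $\eta^4$ of $EU$. For a sample of size $j$, the Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sup|F_j-F|>u)\le2e^{-2ju^2}$ (Massart (1990)). Together with Chebyshev's inequality, it gives $P(\mathcal E^c)=O^*(\eta^{-8}/(M\nu))$. We can thus choose $M$ polynomial in $N$ with

$$P(\mathcal E)\ge1-\frac1{100\nu}. \tag{5.2}$$

On $\mathcal E$, (5.1) shows that the least squares estimate is

$$\theta^{(0)}=(G+O^*(\eta^4))^{-1}(G\theta^*+O^*(\eta^3))=\theta^*+O^*(\eta^3). \tag{5.3}$$

The rest of the argument is deterministic. In particular, the single event $\mathcal E$ controls all steps, however many there are.

LEMMA 5.1. *On $\mathcal E$, let $|\theta|\le\delta^{-21}$ and $|\sigma-1|\le\eta^2$. Then the step of the procedure is defined, $W\succeq\frac12M\nu Q$, $|\sigma'-1|\le\eta^2$, and (4.3) holds with $e=O^*(\eta)$.*

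PROOF. Fix a row $v$ and put $t=v\cdot\theta=O^*(1)$. Among its copies, the proportions in the three classes differ by $O(\eta^2)$ from the corresponding probabilities at $\sigma=1$. By integration by parts, the average of $U_i1(i\in I_0)$ differs from $E\,U1(|U-t|\le c)$ by $O^*(\eta^2)$.

A light row has $m(t)=m_0+O^*(\eta)$ and, by (3.3), $k(t)=O^*(\eta^2)$. The light rows therefore contribute $Q+O^*(\eta)$ to $W/(M\nu)$. This proves the bound on $W$.

Suppose the scale is estimated. By the minimizing property of $\tau$, the nonzero rows contribute to the numerator of (1.5) at most their share of $\sum_0X_i^2$, which is $M\nu\,O^*(\eta^{-2})$. The number of these rows, the number $p$, and $R^TW^{-1}R$ obey the same bound. Division by $n_0$ gives

$$\sigma'^2=\frac{E\,U^21(|U|\le c\sigma)+O^*(\eta^4)}{\beta-c^2P(|U|>c\sigma)+O^*(\eta^4)} .$$

At $\sigma=1$, both leading terms equal $E\,U^21(|U|\le c)>0$. In general their difference is, up to sign, the integral of $u^2-c^2$ against $dF$ over $|u|$ between $c$ and $c\sigma$. This is $O((\sigma-1)^2)$. Hence the denominator is positive and $\sigma'=1+O^*(\eta^4)$.

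For either kind of scale, (1.3) and (3.1) now give

$$\sum w_v\big[(m(t)+O(\eta^2))\,v\cdot\theta'+k(t)+O^*(\eta^2)\big]v=0 .$$

By (5.1) and the estimates for the light rows, this is (4.3) with $e=O^*(\eta)(1+|\theta'|)$. The matrix multiplying $\theta'$ in (4.3) is at least $Q$. So $\theta'=O^*(1)$ and $e=O^*(\eta)$. ∎

By (5.3) and induction, Lemmas 4.2 and 5.1 apply to the whole sequence of trial values. We regard this sequence as continued indefinitely; it is constant after the procedure has stopped.

LEMMA 5.2. *On $\mathcal E$, the procedure stops if $T<\infty$.*

PROOF. By Lemma 4.2(c), $\theta^{(r)}=O^*(\eta)$ for all large $r$. An observation which then changes class has $U_i$ within $O^*(\eta)$ of $\pm c$. Such observations form a proportion $O^*(\eta)$ of the copies of each row. Put

$$\Delta_r=|\theta^{(r+1)}-\theta^{(r)}|+|\sigma^{(r+1)}-\sigma^{(r)}|/\eta .$$

The pair $(\theta^{(r+1)},\sigma^{(r+1)})$ solves the equations of the $r$th partition. Insert it into those of the next partition. Only observations which changed class produce a discrepancy, and the residual of each of them is within $(|v|+c\eta)\Delta_r$ of the class boundary it crossed. By (5.1), the discrepancy is $M\nu\,O^*(\eta)\Delta_r$ in (1.3) and $n_0\,O^*(\eta^2)\Delta_r$ in (1.4).

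Let $D_\theta,D_\sigma$ be the increments in the following step. Subtracting the equations satisfied by $(\theta^{(r+2)},\sigma^{(r+2)})$, we find

$$|D_\theta|\le O^*(\eta^{-1})|D_\sigma|+O^*(\eta)\Delta_r,\qquad |D_\sigma|\le O^*(\eta^5)|D_\theta|+O^*(\eta^2)\Delta_r .$$

The first bound uses $W\succeq\frac12M\nu Q$ and $R=M\nu\,O^*(\eta^{-1})$. For the second, the bracket in (1.4) is at least a constant times $n_0$, while the left side of (1.4) changes by $M\nu\,O^*(\eta^{-1})|D_\theta|$. For known scale, $D_\sigma=0$.

It follows that $\Delta_{r+1}=O^*(\eta)\Delta_r\le\Delta_r/2$. Each iterate is determined by a partition, so $\Delta_r$ takes only finitely many values. Hence it is eventually zero, and the partition repeats. ∎

We can now state the main result.

THEOREM 5.3. *Assume conditions* (i) *and* (ii) *of Section 1, and let $EU\ne0$. There are constants $a,\mu>0$, depending only on $F$ and $c$, with the following property. For every network with $N$ gates there is a design $C_0$ with $p=2N+3$ columns and at most $p^a$ rows such that, if $C$ consists of $\nu\ge1$ copies of $C_0$, then with probability at least $1-1/(100\nu)$, for known as well as for estimated scale:*

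(a) *every step of the partition procedure is defined, and $W\succeq\mu\,C^TC$;*

(b) *$\theta^{(r)}$ represents $\omega(r)$ in phase $(-1)^r$ for every finite $r\le T$;*

(c) *the procedure stops if and only if $T<\infty$, and then after at least $T$ steps.*

PROOF. The size bound holds because $1/\delta$, $1/\eta$ and $M$ are polynomial in $N$. We work on $\mathcal E$ and use (5.2).

The estimate of $\sum w_v\|v\|_*^2$ in Lemma 4.2 gives $G\preceq(1/m_0+2/q+O(\delta))Q$. Since $C^TC\preceq2M\nu G$, part (a) follows from Lemma 5.1. Part (b) is Lemma 4.2(a). By (b), the coordinate $x$ changes sign at every step up to time $T$, so the procedure cannot stop earlier. Lemma 5.2 completes (c). ∎

**6. Long runs and long cycles.** It remains to choose the network. The hypotheses of Theorem 5.3 remain in force, and the scale may be known or estimated.

COROLLARY 6.1. *For $p=6L+5$ and $L\to\infty$, there are designs with $n$ polynomial in $p$ and $\varepsilon p^2\to0$ on which, with probability tending to 1, the procedure stops, but only after at least $2^L$ steps. On other designs with the same properties, it enters a cycle of length at least $2^{L+1}$, with probability tending to 1.*

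PROOF. We build a binary counter from three groups of $L$ gates, all initially 0, with the rules

$$\alpha_i'=1(u_i>\tfrac12),\qquad \pi_i'=1(u_1+\dots+u_i>i-\tfrac12),\qquad u_i'=1(\alpha_i+\pi_{i-1}-2\pi_i>\tfrac12).$$

Here $\pi_0$ is the constant 1. The $\alpha_i$ copy the digits and the $\pi_i$ are the carries, so two steps add 1 to $\sum2^{i-1}u_i$ modulo $2^L$.

Add the halting gate $\omega_1'=1(\omega_1+\pi_L>\frac12)$. Then $N=3L+1$ and $T=2^{L+1}-1$. Theorem 5.3 with $\nu=p^3$ gives the first claim.

If instead the halting gate is never switched on, the network has period $2^{L+1}$. The trial values are eventually periodic, because there are finitely many partitions. They determine the state of the network, so their period is a multiple of $2^{L+1}$. ∎

COROLLARY 6.2. *Suppose in addition that $c$ is rational, and that $F$ can be evaluated at rational points to within $1/j$ in time polynomial in $j$ and the length of the argument. Then it is PSPACE-hard to distinguish rational designs on which the procedure stops with probability at least 0.99 from those on which it cycles with probability at least 0.99.*

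PROOF. Take a deterministic machine working in polynomial space, together with an input, and let its halting configurations repeat forever. One move is computed by a layered circuit of polynomial size, made of binary AND and OR gates, negations and copies. All of these have the form (4.1).

Identify the output layer with the input layer. Put the initial configuration in that layer, and give the intermediate layers the values computed from it. Under (4.1), the input layer then runs through the successive configurations of the machine. Let gate 1 be the OR of itself and a bit which signals acceptance. Then $T<\infty$ if and only if the machine accepts.

Finally, $C_0$ can be written down in polynomial time. Its rows are explicit rational vectors, and the weights are needed only to inverse polynomial accuracy. To that accuracy, $m_0$, $\kappa$, $EU$ and $q$ are obtained from $F$ by quadrature and a grid search on $J$; the moment condition controls the tails in $EU$. Apply Theorem 5.3 with $\nu=1$. ∎

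REMARK. Repeating the experiment does not shorten these runs. With $C_0$ fixed and $\nu\to\infty$, we are in the most classical asymptotic setting, and the probability of the long run tends to 1. If the errors are replaced by ones satisfying (i) with $EU=0$ and the scale is known, Proposition 2.1 shows that the same designs need at most 18 steps, with probability tending to 1.
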